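\documentclass[a4paper]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hov}{\mathcal{H}}
\newcommand{\half}{\tfrac12}
\newcommand{\asy}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}
\title{Almost Global Hover Control of Spinning Vehicles with a Single Rotor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a spinning vehicle to hover at a prescribed position by state feedback. The body-frame forces and moments, other than gravity, are assumed to depend only on the angular velocity and the actuator states. Suppose that a smooth feedback makes the hover values of these internal states globally asymptotically and locally exponentially stable. We prove that position and spin axis can then be stabilized almost globally, with local exponential convergence, if and only if two gains of the linearization are nonzero. An explicit and arbitrarily small additional modulation of one input suffices. The exceptional set has codimension two, which no locally Lipschitz state feedback can improve. For an axis-symmetric, non-spherical vehicle with one off-axis rotor, first order motor lag and linear yaw drag, all hypotheses hold as soon as the steady lift at full thrust exceeds the weight. For an asymmetric body with one generically placed and sufficiently strong rotor, and for almost every mass and linear rotational drag matrix, a controller with at most three switches recovers hover from every initial state.
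\end{abstract}
\end{frontmatter}

\section{Introduction}

A multirotor that cannot balance the reaction torque of its propellers spins, and so behaves as a gyroscope. This happens by design in some tricopters and by accident in quadrotors with failed rotors. The extreme case is a vehicle with one fixed rotor. Its only input is positive, bounded and subject to lag, and this input must set the lift, steer the spin axis and damp the nutation. Since a failure may leave the vehicle tumbling or inverted, one needs to know from which states hover can be recovered.

Nonlocal guarantees are available when there are more inputs. Raj, Colombo and Simha \cite{raj} stabilize the spin axis of an axis-symmetric body almost globally with two independent torques. They keep the gyroscopic term in the closed loop, and they show that motor lag is critical because the required body torque is cyclic. Position is not controlled in that work. Global position tracking with bounded thrust and three torques is treated in \cite{martins}. After the loss of one rotor out of four, the thrust and two torques give practical tracking from an open dense set \cite{simha} and local exponential path following \cite{lawati}.

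The closest work on a single rotor is that of Mueller and D'Andrea \cite{md14,md16} and of Zhang, Mueller and D'Andrea \cite{zhang16,zhang19}. They introduced spinning, or relaxed, hover solutions, studied controllability of the linearized equations, and flew a vehicle with one moving part. Power-optimal hover solutions are computed in \cite{hedayatpour}. Ke, Cai and Quan \cite{ke} flew a quadrotor with three failed rotors; their analysis gives ultimate error bounds while the thrust axis stays in the upper hemisphere. To our knowledge, no global or almost global convergence theorem for the position and spin axis of a single-rotor vehicle has been published.

We prove such theorems here. Throughout, the full state is available for feedback, and aerodynamic effects of the translational velocity are neglected. The results are as follows.
\begin{itemize}
\item Take any smooth feedback that exponentially stabilizes the angular velocity and actuator states at a spinning hover. Under two rank conditions, adding an arbitrarily small scalar signal stabilizes the position and spin axis too, and only a set of codimension two is lost from the region of attraction (Theorem~\ref{thm:main}). The rank conditions are necessary for exponential stability, and the codimension is optimal (Theorem~\ref{thm:limits}).
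\item Suppose that the hover is linearly stabilizable and that the rotation dies out when the motors are off. Then the vehicle can be recovered from every state if and only if it can spin up from rest (Theorem~\ref{thm:global}).
\item An axis-symmetric, non-spherical vehicle with one off-axis rotor, motor lag and linear yaw drag has a smooth almost global hover controller whenever its steady lift at full thrust exceeds its weight. The thrust margin may be arbitrarily small, and only positive lower and upper bounds on the lag are needed (Theorem~\ref{thm:sym}).
\item A rigid body with one sufficiently strong rotor, mounted so that two explicit determinants are nonzero, can be brought to hover from every state, for almost every mass and linear rotational drag matrix (Theorem~\ref{thm:generic}).
\end{itemize}

Several of the tools are classical. Precession by a torque synchronized with the spin is standard for satellites \cite{wertz}. Adding integrators through small saturated feedback is the forwarding method \cite{teel,mazenc,kaliora}, and we use Teel's asymptotic gain formulation. Low-gain design from a few transfer function values goes back to Davison \cite{davison}, and steering along a path of equilibria is the idea of \cite{coron}. The difficulty here is that one scalar input serves the whole chain, and that in the body frame the unbounded position and velocity errors rotate at a state-dependent rate. We leave this rotation in the closed loop, in the spirit of \cite{raj}, and use it to separate the vertical channel from the two horizontal ones.

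Section~\ref{sec:dyn} sets up the equations and Section~\ref{sec:ctrl} contains the general theorems. Sections~\ref{sec:sym} and~\ref{sec:gen} treat axis-symmetric and asymmetric single-rotor vehicles. Three technical arguments are placed in appendices.

\section{Spinning Vehicle Dynamics}\label{sec:dyn}

Let $R\in SO(3)$ be the attitude, let $p$ and $v$ be the inertial position and velocity of the center of mass, and let $e_3$ point upward. The \emph{internal state} $x$ collects the body angular velocity and the actuator states, and ranges over an open set $X\subset\R^d$. The equations of motion are
\begin{equation}\label{eq:model}
\dot x=F(x,u),\qquad \dot R=R\,\hat\omega(x),\qquad \dot p=v,\qquad \dot v=R\,a(x)-ge_3 .
\end{equation}
Here $\omega$ is the body angular velocity, $\hat\omega y=\omega\times y$, and $a$ is the body-frame force per unit mass, excluding gravity. The maps $F,\omega,a$ are smooth. An input is \emph{admissible} if it takes values in a given set $\mathcal U$.

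A \emph{spinning hover} is a pair $(\bar x,\bar u)$, with $\bar u$ in the interior of $\mathcal U$, such that
\[
F(\bar x,\bar u)=0,\qquad \omega(\bar x)=r\bar n,\qquad \bar n\cdot a(\bar x)=g
\]
for a unit vector $\bar n$ and a real number $r\ne0$. Where $\omega\neq0$, define the following functions of $x$:
\[
n=\operatorname{sgn}(r)\frac{\omega}{|\omega|},\qquad \Lambda=a\cdot n,\qquad
v_*=\frac{a\times\omega}{|\omega|^2},\qquad p_*=\frac{\omega\times(\omega\times a)}{|\omega|^4}.
\]
Thus $n$ is the instantaneous spin axis and $\Lambda$ is the lift per unit mass. For a desired position $p_d$, put
\[
q=R^Te_3,\qquad z_1=R^Tv-v_*,\qquad z_2=R^T(p-p_d)-p_* .
\]
Since $\omega\times p_*=v_*$ and $\omega\times v_*=a-\Lambda n$, the error dynamics are
\begin{equation}\label{eq:err}
\begin{aligned}
\dot q&=-\omega\times q,\\
\dot z_1&=-\omega\times z_1+h_1, & h_1&=\Lambda n-gq-(\partial_xv_*)F(x,u),\\
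\dot z_2&=-\omega\times z_2+h_2, & h_2&=z_1-(\partial_xp_*)F(x,u).
\end{aligned}
\end{equation}
The set $\Hov=\{x=\bar x,\ q=\bar n,\ z_1=z_2=0\}$ is a periodic orbit of \eqref{eq:model}, called the \emph{hover orbit}. On it the vehicle turns uniformly about the vertical line through $p_d$, and the body point $-p_*(\bar x)$ stays at $p_d$. Near $\Hov$, the distance to $\Hov$ is comparable to $|(x-\bar x,q-\bar n,z_1,z_2)|$. A feedback that stabilizes $\Hov$ is always understood to equal $\bar u$ on $\Hov$.

Fix a positively oriented orthonormal frame $(\epsilon_1,\epsilon_2,\bar n)$. For $y\in\R^3$ write
\[
y_\pm=y\cdot\epsilon_1\pm i\,y\cdot\epsilon_2,\qquad y_0=y\cdot\bar n,\qquad y_\perp=y-y_0\bar n .
\]
This notation extends linearly to complex vectors and to matrices with three rows. We have $(\bar n\times y)_\pm=\pm iy_\pm$, and the first equation of \eqref{eq:err} becomes
\begin{equation}\label{eq:q}
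\dot q_+=-i\omega_0q_++iq_0\omega_+,\qquad \dot q_0=\im(q_-\omega_+).
\end{equation}

Let $A=\partial_xF$, $B=\partial_uF$, $\Omega=\partial_x\omega$ and $\Lambda_x=\partial_x\Lambda$, all evaluated at the hover. The two \emph{rank conditions} are
\begin{equation}\label{eq:rank}
\rank\begin{bmatrix}A+irI&B\\ \Omega_+&0\end{bmatrix}=d+1,\qquad
\rank\begin{bmatrix}A&B\\ \Lambda_x&0\end{bmatrix}=d+1 .
\end{equation}
They are unchanged when $A$ is replaced by $A+BK$. If neither $-ir$ nor $0$ is an eigenvalue of $A$, they say respectively that
\begin{equation}\label{eq:gains}
G_+=-i\,\Omega_+(-irI-A)^{-1}B\ne0,\qquad \ell=-\Lambda_xA^{-1}B\ne0 .
\end{equation}
In words, an input at the spin frequency tilts the spin axis, and a constant input changes the lift. For a scalar input, $G$ denotes the real vector perpendicular to $\bar n$ whose $+$ component is $G_+$.

\section{Hover Controller}\label{sec:ctrl}

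We first construct a smooth controller, then show that the rank conditions and the size of its exceptional set are sharp, and finally add a spin-up phase to obtain global convergence.

\subsection{Structure Preserving Controller with One Input}

A \emph{spin loop} is a smooth admissible feedback $u_s(x)$, with $u_s(\bar x)=\bar u$, that makes $\bar x$ locally exponentially stable for the internal dynamics alone. Let $X_0$ be its region of attraction, and assume \eqref{eq:rank}. After the spin loop is closed, the two row vectors in \eqref{eq:gains} are nonzero, so some real input direction $j$ is annihilated by neither. We apply the input $u_s(x)+ju$ with $u$ scalar, and in this subsection $F,A,B,G,\ell$ refer to the resulting system. Thus $\bar u=0$, $A$ is Hurwitz, $G\ne0$ and $\ell\neq0$.

Choose a constant body vector $c$ such that
\begin{equation}\label{eq:c}
c\cdot G>0,\qquad \ell\,c_0>0 .
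\end{equation}
Such vectors fill a quarter of $\R^3$. Choose smooth cutoffs $\chi$ and $\psi$ with values in $[0,1]$ as follows. The function $\chi(x)$ equals $1$ near $\bar x$, and has compact support in the part of $X_0$ where $\omega\ne0$ and $u_s$ is interior to $\mathcal U$. The function $\psi$ vanishes on $[-1,0]$ and equals $1$ near $1$. The controller is
\begin{equation}\label{eq:ctrl}
u=\chi(x)\;c\cdot\Big[k_1e_q-\psi(q\cdot n)\big(k_2\sat z_1+k_3\sat z_2\big)\Big],
\end{equation}
where $e_q=q-(q\cdot n)n$ and $\sat z=z/\sqrt{1+|z|^2}$. It satisfies $|u|\le|c|(k_1+k_2+k_3)$, so the total input is admissible for small gains. The vector $n\times e_q=R^T(Rn\times e_3)$ is the proportional error of \cite{raj}, taken about the instantaneous spin axis.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:rank}, and let a spin loop with region of attraction $X_0$ be given. Choose $k_1>0$, then $k_2>0$, then $k_3>0$ sufficiently small. Under \eqref{eq:ctrl}, the orbit $\Hov$ is locally exponentially stable. It attracts every point of $X_0\times SO(3)\times\R^6$ outside a relatively closed immersed submanifold of codimension two. In particular, $\Hov$ is almost globally asymptotically stable if $X_0=X$.

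If $F$ depends smoothly on a parameter in a compact set, and the hypotheses hold for each value with the same $\bar x$, $c$ and $\chi$, then the gains can be chosen independently of the parameter.
\end{theorem}

The proof adds $z_1$ and $z_2$ in turn, using the following lemma. Write $\asy{y}=\limsup_{t\to\infty}|y(t)|$. Consider a smooth system $\dot\xi=\Phi(\xi,w)$ with scalar input $w$ and an equilibrium at $w=0$. Place this equilibrium at $\xi=0$ in local coordinates, and let $|\xi|$ denote the distance to it. Let $(\mathsf A,\mathsf B)$ be the linearization. The system has \emph{property (P) on a set $\mathcal K$} if $\mathsf A$ is Hurwitz and there are $w_{\max},C>0$ with the following property: for every measurable input with $|w|\le w_{\max}$, every solution starting in $\mathcal K$ exists for all $t\ge0$ and satisfies $\asy{\xi}\le C\asy{w}$.

\begin{lemma}\label{lem:fwd}
Let $\dot\xi=\Phi(\xi,w)$ have property (P) on $\mathcal K$. Append the equation
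\[
\dot z=-\omega(\xi)\times z+h(\xi,w),\qquad z\in\R^3,
\]
where $\omega$ and $h$ are smooth, $\omega(0)=r\bar n$ and $h(0,0)=0$. Let $H(s)=\partial_wh+\partial_\xi h\,(sI-\mathsf A)^{-1}\mathsf B$ be the linearized transfer function from $w$ to $h$, and suppose that
\begin{equation}\label{eq:phase}
\re\big(c_-H_+(-ir)\big)>0,\qquad c_0H_0(0)>0 .
\end{equation}
Then, for all sufficiently small $k>0$, the system in $(\xi,z)$ with $w=\tilde w-k\,c\cdot\sat z$ and new input $\tilde w$ has property (P) on $\mathcal K\times\R^3$.
\end{lemma}

The lemma is proved in \ref{app:fwd}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Shift coordinates so that $\bar x=0$.

\emph{Step 1: the internal state.} Let $A^T\Pi+\Pi A=-2I$ and $U=x^T\Pi x$. Choose $\delta>0$ so small that on $\mathcal N=\{U\le\delta\}$ we have $\chi=1$, $|n-\bar n|\le\half$ and, for small $u$,
\begin{equation}\label{eq:U}
\dot U\le-|x|^2+Cu^2 .
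\end{equation}
For small gains, $\mathcal N$ is forward invariant. By compactness, there is a common time at which all unforced solutions starting in $\supp\chi$ lie in $\{U<\delta/2\}$. For small gains, the closed loop solutions from $\supp\chi$ then lie in $\mathcal N$ at that time. A solution starting elsewhere in $X_0$ is unforced until it meets $\supp\chi$, which it must do. Hence $x$ always enters $\mathcal N$ and stays there. Solutions exist for all $t\geq0$, since $\dot v$ is bounded along each of them.

\emph{Step 2: the spin axis.} On $\mathcal N\times S^2$ write $u=k_1c\cdot e_q+\psi w$, and treat $w$ as an external input. Put $T=\Omega_+(-irI-A)^{-1}$, so that $TA+irT+\Omega_+=0$ and $G_+=-iTB$. By \eqref{eq:q},
\begin{equation}\label{eq:tilt}
\frac{d}{dt}\big[q_0+\im(q_-Tx)\big]=(G\cdot q)\,u+O(|x|^2+u^2),
\end{equation}
uniformly in $q\in S^2$. Moreover $e_q=q_\perp+O(|x|)$, and
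\[
(G\cdot q)(c\cdot q_\perp)=\half(c\cdot G)|q_+|^2+\half\re(G_-c_-q_+^2),\qquad
\frac{d}{dt}q_+^2=-2irq_+^2+O(|x||q_+|).
\]
The spin therefore makes the indefinite term a time derivative, up to a small error. Define
\[
V=1-q_0-\im(q_-Tx)+\frac{k_1}{4r}\re(iG_-c_-q_+^2)+C_0U .
\]
Since $u^2\le C(k_1^2|q_+|^2+k_1^2|x|^2+\psi^2w^2)$, these identities give
\[
\dot V=-\half k_1(c\cdot G)|q_+|^2-(G\cdot q)\psi w+O(|x|^2+k_1^2|q_+|^2+\psi^2w^2)+C_0\dot U,
\]
where the implied constant does not depend on $C_0$ or on $k_1\le1$. Take $C_0$ large and then $k_1$ small. Using \eqref{eq:U}, Young's inequality and $|q_+|^2\le|q-\bar n|^2=2(1-q_0)$, we obtain
\begin{gather}
|x|^2+\tfrac13|q-\bar n|^2\le V\le C\big(|x|^2+|q-\bar n|^2\big),\label{eq:Vb}\\
\dot V\le-|x|^2-\tfrac14k_1(c\cdot G)|q_+|^2+C_1\psi^2w^2,\label{eq:Vd}
\end{gather}
where $C_1$ depends on $k_1$.

If $q_0\ge-\half$, then $|q_+|^2\ge\frac14|q-\bar n|^2$. Hence, for some $\mu_1>0$,
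\begin{equation}\label{eq:iss}
\dot V\le-\mu_1V+C_1w^2\qquad\text{when }q_0\ge-\half .
\end{equation}
By \eqref{eq:Vb}, the set $\mathcal K=\{(x,q)\in\mathcal N\times S^2:V\le1\}$ lies in this region. Choose $w_{\max}$ so small that Step 1 applies and $C_1w_{\max}^2\le\mu_1/2$. For $|w|\le w_{\max}$, the set $\mathcal K$ is forward invariant and $\limsup V\le C_1\asy{w}^2/\mu_1$ on it. For $w=0$, \eqref{eq:Vb} and \eqref{eq:iss} give exponential stability, so the linearization is Hurwitz. Thus the system in $(x,q)$ has property (P) on $\mathcal K$.

\emph{Step 3: velocity and position.} The calculation in \ref{app:lin} shows that the transfer function from $w$ to $h_1$ satisfies
\begin{equation}\label{eq:H1}
c_-H_+(-ir)=2g/k_1,\qquad c_0H_0(0)=c_0\ell .
\end{equation}
Both numbers are positive. By Lemma~\ref{lem:fwd}, the choice $w=\tilde w-k_2c\cdot\sat z_1$ gives property (P) for $(x,q,z_1)$ when $k_2$ is small. For this system, again by \ref{app:lin}, the transfer function from $\tilde w$ to $h_2$ satisfies
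\begin{equation}\label{eq:H2}
c_-H_+(-ir)=2/k_2,\qquad c_0H_0(0)=1/k_2 .
\end{equation}
Apply the lemma once more, with $\tilde w=-k_3c\cdot\sat z_2$ and no further input. The result is the controller \eqref{eq:ctrl}. Hence $\Hov$ is locally exponentially stable, and it attracts every solution for which $(x,q)$ enters $\mathcal K$, whatever its position and velocity.

\emph{Step 4: the exceptional set.} Consider a solution with $x\in\mathcal N$ for which $(x,q)$ never enters $\mathcal K$. When $q_0\ge-\half$, \eqref{eq:iss} gives $\dot V\le-\mu_1/2$. When $q_0<-\half$, we have $q\cdot n<0$, so $\psi=0$, and also $|q_+|^2\ge\frac34|q+\bar n|^2$. In both cases
\[
\dot V\le-\mu_2\big(|x|^2+|q+\bar n|^2\big)
\]
for some $\mu_2>0$. Since $V\geq0$ and $(\dot x,\dot q)$ is bounded, $(x,q)\to(0,-\bar n)$. Along this solution $V$ decreases to $V(0,-\bar n)=2$. We record the consequence that
\begin{equation}\label{eq:basin}
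\Hov\text{ attracts every state with }x\in\mathcal N\text{ and }V<2 .
\end{equation}

Near $(0,-\bar n)$ we have $\psi=0$, so the system in $(x,q)$ is autonomous, and this point is an equilibrium. It is also a critical point of $V$. In the coordinates $(x,q_\perp)$, let $P$ be the matrix of the quadratic part of $V-2$ and let $\mathsf A$ be the linearization. The form $P$ is positive definite on $\{q_\perp=0\}$ and, for small $k_1$, negative definite on $\{x=0\}$. By \eqref{eq:Vd}, $\mathsf A^TP+P\mathsf A$ is negative definite. The inertia theorem \cite{ostrowski} states that in this situation $\mathsf A$ has no eigenvalue on the imaginary axis, and has as many eigenvalues in the right half plane as $P$ has negative eigenvalues. This number is two. The local stable manifold therefore has codimension two, and so does its preimage under the submersion $(x,R,p,v)\mapsto(x,q)$. The exceptional set is the increasing union of the backward images of this preimage under the flow. It is relatively closed because the region of attraction of $\Hov$ is open.

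For the last assertion, note that the matrices used above and in \ref{app:fwd} solve uniquely solvable linear equations, and so depend continuously on the parameter. The Taylor remainders and the entry time in Step 1 are uniform on compact parameter sets. Each of the three successive bounds on the gains is therefore uniform.
\end{proof}

\begin{remark}
The bracket in \eqref{eq:ctrl} is formed from $R,p,v$ and the gyroscope and accelerometer signals $\omega,a$. It contains no inertia or actuator parameter and cancels no gyroscopic term. The model enters through the spin loop, which must deliver the hover lift, and through the cutoff, the two signs in \eqref{eq:c} and the bounds on the gains.
\end{remark}

\subsection{Limits of Hover Control}

\begin{theorem}\label{thm:limits}
Consider any spinning hover of \eqref{eq:model} and any locally Lipschitz state feedback.
\begin{enumerate}
\item[(a)] If $\Hov$ is locally exponentially stable, then \eqref{eq:rank} holds.
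\item[(b)] If $\Hov$ is asymptotically stable, then the set $Z$ of states that it does not attract has positive Hausdorff measure of dimension $d+7$, which is two less than the dimension of the state space.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Shift $\bar x$ and $\bar u$ to $0$, and let $\zeta=(x,q_\perp,z_1,z_2)$. Suppose that a nonzero row vector $(\eta,\alpha)$ annihilates one of the matrices in \eqref{eq:rank}. For the first matrix put $\varphi=\eta x-i\alpha q_+$ and $\lambda=-ir$. For the second put $\varphi=\eta x+\alpha\,\bar n\cdot(z_1+\partial_xv_*(0)x)$ and $\lambda=0$. In either case $\varphi$ is a nonzero linear function of $\zeta$, and \eqref{eq:err} and \eqref{eq:q} give
\[
\dot\varphi=\lambda\varphi+O(|\zeta|^2+|u|^2).
\]
By hypothesis, $|\zeta(t)|+|u(t)|\le Ce^{-\mu t}|\zeta(0)|$ for small $\zeta(0)$ and some $\mu>0$. Integrating the derivative of $e^{-\lambda t}\varphi$ over $[0,\infty)$ gives $|\varphi(\zeta(0))|\le C|\zeta(0)|^2$ for all small $\zeta(0)$. This is impossible.

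(b) Since $\pi_1(SO(3))=\mathbb Z_2$, the circle $\Hov$ traversed twice is the boundary of a smooth map $\Delta$ from the closed disc $\mathbb D$ into $\{\bar x\}\times SO(3)\times\R^6$. Regard $\R^d\times SO(3)\times\R^6$ as a Lie group. The elements $\mathsf g$ for which $\mathsf g\Delta$ meets $Z$ form the image of $Z\times\mathbb D$ under the smooth map $(z,y)\mapsto z\Delta(y)^{-1}$. If $Z$ had zero measure in dimension $d+7$, this image would have zero measure in dimension $d+9$. Some arbitrarily small translate of $\Delta$ would then lie in the region of attraction. Attraction is uniform on compact sets, so the flow would carry this disc into a tubular neighborhood of $\Hov$. By stability, its boundary would stay in that neighborhood throughout. A loop winding twice around the tubular neighborhood of a circle would then be contractible in it, which is false.
\end{proof}

Part (b) is a quantitative form of the obstruction of Bhat and Bernstein \cite{bhat}. By part (a) and Theorem~\ref{thm:main}, the following are equivalent whenever a spin loop with $X_0=X$ exists: the rank conditions; local exponential stabilizability of $\Hov$; and almost global, locally exponential stabilizability of $\Hov$ by smooth admissible feedback.

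\subsection{Controller with a Spin-up Phase}

A global spin loop may be hard to find, since the forced Euler equations can have several attractors. If switching is allowed, one trajectory can replace it. A \emph{switching controller} runs through finitely many modes in a fixed order. Each mode applies a feedback or a stored input, and each switch is triggered by the state or by a timer. The initial mode may depend on the initial state.

\begin{theorem}\label{thm:global}
Suppose that $(A,B)$ is stabilizable and that \eqref{eq:rank} holds. Suppose also that, for some admissible constant input $u_{\rm off}$, every solution of $\dot x=F(x,u_{\rm off})$ converges to a point $x_{\rm rest}\in X$. The following are equivalent.
\begin{enumerate}
\item[(i)] Admissible inputs can steer $x$ from $x_{\rm rest}$ into every neighborhood of $\bar x$.
\item[(ii)] Under some admissible switching controller with at most three switches, $\Hov$ is locally exponentially stable and attracts every initial state.
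\end{enumerate}
\end{theorem}

\begin{proof}
Applying (ii) to an initial state with $x=x_{\rm rest}$ gives (i). Conversely, take a linear spin loop on a small open invariant ellipsoid $X_0$ about $\bar x$, and apply Theorem~\ref{thm:main} with $X$ replaced by $X_0$. By (i), some admissible input on a finite interval steers $x_{\rm rest}$ into $X_0$. The same input steers a closed ball about $x_{\rm rest}$ into $X_0$. Use the following modes.
\begin{enumerate}
\item Apply $u_{\rm off}$ until $x$ is in that ball.
\item Apply the stored input.
\item Apply the spin loop and \eqref{eq:ctrl}, with $k_2=k_3=0$ and with $R^Te_1$ in place of $q$, until $x\in\mathcal N$ and $V(x,R^Te_3)\le\frac32$.
\item Apply the spin loop and \eqref{eq:ctrl}.
\end{enumerate}
States that already satisfy the exit condition of mode 3 start in mode 4. They form a neighborhood of $\Hov$, so local exponential stability is retained.

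In mode 3, the pair $(x,R^Te_1)$ obeys the equations of $(x,q)$ with $w=0$, and so tends to $(\bar x,\bar n)$ or $(\bar x,-\bar n)$. In either case $\bar n\cdot R^Te_3\to0$. If the mode never ended, we would have $\limsup V(x,R^Te_3)\le1+O(k_1)<\frac32$, a contradiction. Mode 4 is thus reached, and \eqref{eq:basin} gives convergence to $\Hov$.
\end{proof}

\begin{remark}
Away from the hover, this proof needs $F$ only to be locally Lipschitz. It therefore also applies to the quadratic rotational drag used in \cite{md16}.
\end{remark}

\section{Results for Axis-Symmetric Vehicles}\label{sec:sym}

Consider the tricopter of \cite{raj} with two motors stopped, or an axis-symmetric quadrotor with three motors stopped. The inertia is $\operatorname{diag}(J_{sym},J_{sym},J_{zz})$ and the mass is $m$. The remaining rotor produces a thrust $f$ parallel to the symmetry axis, at distance $L>0$ from it. We include its reaction torque, linear yaw drag and first order motor lag. As in \cite{raj}, the nutation has no natural damping and the angular momentum of the propeller is neglected. With $x=(\omega,f)\in\R^4$ and $a=(0,0,f/m)$, the internal dynamics are
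\begin{equation}\label{eq:sym}
\dot\omega_x=-\sigma\omega_y\omega_z+\beta f,\qquad
\dot\omega_y=\sigma\omega_x\omega_z,\qquad
\dot\omega_z=\kappa f-\gamma\omega_z,\qquad
\tau_m\dot f=u-f,
\end{equation}
where $u\in[0,f_{\max}]$, $\sigma=(J_{zz}-J_{sym})/J_{sym}$, $\beta=L/J_{sym}$ and $\kappa,\gamma,\tau_m>0$. The case $\kappa<0$ is the mirror image. Every physical body has $|\sigma|\le1$. If $\sigma=0$, there is no equilibrium with $f>0$, so we assume $0<|\sigma|\le1$.

Put $\rho=\beta\gamma/(\sigma\kappa)$. For a constant $f>0$, the unique equilibrium and its lift per unit mass are
\[
\omega=(0,\rho,\kappa f/\gamma),\qquad \Lambda_{ss}(f)=\frac{f^2}{m\sqrt{f^2+(\gamma\rho/\kappa)^2}} .
\]
The function $\Lambda_{ss}$ has positive derivative and increases from $0$ to $\infty$. Let $\bar f$ solve $\Lambda_{ss}(\bar f)=g$. A spinning hover exists if and only if $\bar f<f_{\max}$, that is,
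\begin{equation}\label{eq:lift}
\Lambda_{ss}(f_{\max})>g .
\end{equation}
Nothing more is needed for almost global recovery. With $y=\omega_x+i(\omega_y-\rho)$, we use the spin loop
\begin{equation}\label{eq:damper}
u_s=\bar f-\frac{k_D\,\omega_x}{\sqrt{1+|y|^2}},\qquad 0<k_D<\min(\bar f,\,f_{\max}-\bar f).
\end{equation}

\begin{theorem}\label{thm:sym}
Consider \eqref{eq:sym} with $0<|\sigma|\le1$, and assume \eqref{eq:lift}. Let $\varepsilon>0$, and let $I\subset(0,\infty)$ be a compact interval. The parameters in \eqref{eq:damper} and \eqref{eq:ctrl} can be chosen so that the sum $u$ of these two laws is admissible, satisfies $|u-\bar f|<\varepsilon$, and has the following property. For every $\tau_m\in I$, the hover orbit is locally exponentially stable and attracts all of $\R^4\times SO(3)\times\R^6$ except a closed immersed submanifold of codimension two.
\end{theorem}

\begin{proof}
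Let $\bar\omega_z=\kappa\bar f/\gamma$, $\tilde\omega_z=\omega_z-\bar\omega_z$ and $\alpha=\kappa f-\gamma\omega_z$. In the global coordinates $(y,\tilde\omega_z,\alpha)$, the system \eqref{eq:sym} reads
\begin{equation}\label{eq:sym2}
\dot y=i\sigma\omega_zy+\frac\beta\kappa\alpha,\qquad
\dot{\tilde\omega}_z=\alpha,\qquad
\tau_m\dot\alpha=-(1+\tau_m\gamma)\alpha-\gamma\tilde\omega_z+\kappa(u-\bar f).
\end{equation}
The function
\[
E=\half\tau_m\alpha^2+\half\gamma\tilde\omega_z^2+\frac{\kappa^2k_D}{\beta}\Big(\sqrt{1+|y|^2}-1\Big)
\]
is positive definite and proper. Under \eqref{eq:damper} it satisfies $\dot E=-(1+\tau_m\gamma)\alpha^2$. On a solution with $\alpha\equiv0$, both $|y|$ and $\omega_z=\kappa u_s/\gamma>0$ are constant. Hence $\re y$ is constant while $y$ rotates at the nonzero rate $\sigma\omega_z$. This forces $y=0$, and then $\tilde\omega_z=0$. LaSalle's principle gives global asymptotic stability. The same argument, applied to the linearization and the quadratic part of $E$, shows that the linearization is Hurwitz. Thus \eqref{eq:damper} is a spin loop with $X_0=\R^4$ for every $\tau_m>0$.

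The damping term vanishes at the equilibria with $f>0$, so $\ell=\Lambda_{ss}'(\bar f)>0$. To compute $G_+$, take
\[
r=\sqrt{\rho^2+\bar\omega_z^2},\qquad \bar n=(0,\rho,\bar\omega_z)/r,\qquad \epsilon_1=(1,0,0),\qquad \epsilon_2=(0,\bar\omega_z,-\rho)/r .
\]
First let $k_D=0$, and put $\nu=\sigma\bar\omega_z$. The eigenvalues of $A$ are $-1/\tau_m$, $-\gamma$ and $\pm i\nu$, and $|\nu|<r$. By \eqref{eq:sym2}, the transfer function from $u$ to $\omega$ is
\[
\frac{\kappa}{(1+\tau_ms)(s+\gamma)}\left(\frac{\beta s^2}{\kappa(s^2+\nu^2)},\ \frac{\beta\nu s}{\kappa(s^2+\nu^2)},\ 1\right).
\]
Taking the $+$ component at $s=-ir$ gives
\[
G_+=\frac{G^*}{1-ir\tau_m},\qquad
G^*=\frac{-i\kappa}{\gamma-ir}\left[\frac{\beta(\nu\bar\omega_z-r^2)}{\kappa(\nu^2-r^2)}-\frac{i\rho}{r}\right].
\]
The bracket has nonzero imaginary part, so $G^*\ne0$. Choose $c_+=G^*$ and $c_0=1$. Then $c\cdot G=|G^*|^2/(1+r^2\tau_m^2)>0$ for every $\tau_m$. By continuity, \eqref{eq:c} holds for all $\tau_m\in I$ when $k_D$ is small. Fix such a $k_D<\varepsilon/2$, and apply Theorem~\ref{thm:main} with parameter $\tau_m$ and $|c|(k_1+k_2+k_3)<\varepsilon/2$.
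\end{proof}

\begin{remark}
The vehicle of \cite{raj} has $J_{sym}=0.0155$ and $J_{zz}=0.0276$ kg\,m$^2$, $m=0.49$ kg, $L=0.134$ m and $f_{\max}=6.74$ N. Calibrate $\kappa/\gamma$ so that a thrust equal to the weight produces the reported spin of about $1500$ deg/s. Then $\rho\approx2.0$ rad/s and $\bar f\approx4.82$ N. Within the model \eqref{eq:sym}, that vehicle can thus be recovered from almost every state with one of its three motors.
\end{remark}

\section{Results for Asymmetric Vehicles}\label{sec:gen}

Now attach one rotor to a rigid body with inertia matrix $J$. Let the unit vector $a_T$ be the thrust direction, and let $b$ be the moment per unit thrust, including the reaction torque. Let $D$ be a symmetric positive definite drag matrix. The model is
\begin{equation}\label{eq:gen}
J\dot\omega=-\omega\times J\omega-D\omega+fb,\qquad \tau_m\dot f=u-f,\qquad a=\frac fm\,a_T,\qquad u\in[0,f_{\max}].
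\end{equation}
We assume that
\begin{equation}\label{eq:dets}
\det[a_T,\,Ja_T,\,J^2a_T]\ne0,\qquad \det[a_T,\,b,\,Jb]\ne0 .
\end{equation}
The first condition says that the principal moments are distinct and that no principal axis is perpendicular to the thrust.

\begin{theorem}\label{thm:generic}
Fix $J,a_T,b$ satisfying \eqref{eq:dets}, and fix $\tau_m>0$. For almost every symmetric positive definite $D$ and almost every $m>0$, there is a number $f_0$ with the following property. If $f_{\max}>f_0$, then \eqref{eq:gen} has a spinning hover, and for every $p_d$ an admissible controller with at most three switches makes the hover orbit locally exponentially stable and globally attractive.
\end{theorem}

\begin{proof}
With $u=0$, the thrust decays exponentially, and the identity $\frac{d}{dt}(\half\omega\cdot J\omega)=-\omega\cdot D\omega+fb\cdot\omega$ shows that $x=(\omega,f)\to0$. We verify the other hypotheses of Theorem~\ref{thm:global} and its condition (i), with $x_{\rm rest}=0$.

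The equilibria form the set $\mathcal E=\{(\omega,f):\omega\times J\omega+D\omega=fb\}$, with $u=f$. In \ref{app:gen} we show that the following hold for almost every $D$.
\begin{enumerate}
\item[(E1)] The matrix $[A,B]$ has full row rank at every point of $\mathcal E$.
\item[(E2)] The pair $(A,B)$ is controllable at the origin.
\item[(E3)] At every point of $\mathcal E$, the controllable subspace has codimension at most one.
\item[(E4)] The first condition in \eqref{eq:rank} holds at the points of $\mathcal E$ with small $f>0$, for either choice of $\bar n=\pm\omega/|\omega|$.
\end{enumerate}

\emph{Existence of a hover.} By (E1), $\mathcal E$ is a closed real-analytic submanifold of dimension one. On it $\omega\cdot D\omega=fb\cdot\omega$, so $|\omega|\le C|f|$. Hence $f$ vanishes only at the origin, where it is a local coordinate on $\mathcal E$ and changes sign. The component through the origin is therefore not a circle. Its half with $f\ge0$ is an unbounded arc $x(\theta)=(\omega(\theta),f(\theta))$, parametrized by arc length $\theta\ge0$. Along it $f\to\infty$, and so $|\omega|\to\infty$ by the equilibrium equation.

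Divide that equation by $|\omega|^2$. Every limit point $n$ of $\omega/|\omega|$ then satisfies $n\times Jn\in\R b$. So $n$ is either a principal axis or perpendicular to both $b$ and $Jb$. In both cases \eqref{eq:dets} gives $a_T\cdot n\ne0$. The lift force $\lambda(\theta)=f\,|a_T\cdot\omega|/|\omega|$ therefore tends to $\infty$. It tends to $0$ as $\theta\to0$, and so takes every positive value.

By analyticity, (E2) and (E4), the points of the arc at which controllability or the first rank condition fails form a discrete set. By Sard's theorem, for almost every $m$ there is a $\bar\theta$ outside this set with $\lambda(\bar\theta)=mg$ and $\lambda'(\bar\theta)\neq0$. The kernel of $[A,B]$ is spanned by $(x'(\bar\theta),f'(\bar\theta))$, so $\lambda'(\bar\theta)\ne0$ is the second rank condition. Let $f_0=\max_{[0,\bar\theta]}f$ and $f_{\max}>f_0$. Then $\bar x=x(\bar\theta)$ is a spinning hover at which $(A,B)$ is controllable and \eqref{eq:rank} holds.

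\emph{Spin-up from rest.} We use the linear test for local controllability \cite{sontag}: if the linearization at an equilibrium with interior input is controllable, then any two points of some neighborhood of it can be joined by an admissible input. The origin is exponentially stable for $u=0$. So for small $\theta>0$ the constant input $f(\theta)$ drives the origin asymptotically to $x(\theta)$, and the linear test shows that $x(\theta)$ is reachable from rest. By compactness, we can also travel along every closed subarc of controllable points with $0<\theta\le\bar\theta$. It remains to cross the finitely many uncontrollable points.

Let $\theta_0$ be one of them. By (E3), it has a single uncontrollable eigenvalue, which is therefore real. By (E1), this eigenvalue is nonzero. Choose $K$ so that $A_0=A+BK$ has no eigenvalue on the imaginary axis. Let $\theta(t)$ be a smooth monotone function that goes from $\theta_0-\delta$ to $\theta_0+\delta$ in finite time, is otherwise constant, and has $|\dot\theta|\le\varepsilon$. With $\eta=x-x(\theta)$ and $u=f(\theta)+K\eta$, we get
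\[
\dot\eta=A_0\eta+\mathcal R(t,\eta)-x'(\theta)\dot\theta .
\]
Here $\mathcal R(t,0)=0$, and $\mathcal R$ has Lipschitz constant $O(\delta)$ in $\eta$ on $|\eta|\le\delta$. Since $A_0$ is hyperbolic, the equation $\dot\eta=A_0\eta+\phi(t)$ has a unique bounded solution on $\R$ for each bounded continuous $\phi$, and $\sup|\eta|\le C\sup|\phi|$. Fix $\delta$ small, with both $x(\theta_0\pm\delta)$ controllable. For small $\varepsilon$, the contraction principle gives a solution of the nonlinear equation with $\sup|\eta|=O(\varepsilon)$. Its input is admissible, and it runs from the controllability neighborhood of $x(\theta_0-\delta)$ to that of $x(\theta_0+\delta)$. Thus $\bar x$ is reachable from rest, and Theorem~\ref{thm:global} applies.
\end{proof}

\section{Conclusions}

For vehicles of the form \eqref{eq:model}, almost global hover control reduces to global stabilization of the internal state together with two necessary rank conditions. The spin lets one small input act on the lift at zero frequency and on the spin axis at the spin frequency. This gives smooth almost global recovery for the axis-symmetric single-rotor model whenever it has a spinning hover. It also gives global recovery, with switching, for generic asymmetric bodies with linear drag and a sufficiently strong rotor.

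The gains are only shown to exist, and small gains may make recovery slow. We give no bound on the altitude lost during recovery, and we have not tested the controllers in simulation or in flight. Aerodynamic effects of the translational velocity are not covered. It also remains open whether the switching in Theorem~\ref{thm:generic} can always be replaced by a smooth almost global feedback.

\appendix

\section{Proof of the Forwarding Lemma}\label{app:fwd}

Constants in this section do not depend on $k$. Let $S$ be the matrix of $y\mapsto\bar n\times y$. Since $\mathsf A$ is Hurwitz and $S$ is skew-symmetric, the equation
\[
rS\mathsf T+\mathsf T\mathsf A+\partial_\xi h=0
\]
has a unique solution $\mathsf T$. Put $h^*=\partial_wh+\mathsf T\mathsf B\in\R^3$. The $+$ and $0$ components of the equation give $h^*_+=H_+(-ir)$ and $h^*_0=H_0(0)$.

Let $M=h^*c^T$, and let $\bar M$ be the average of $e^{\theta S}Me^{-\theta S}$ over $\theta\in[0,2\pi]$. By \eqref{eq:phase}, there is $\mu>0$ such that
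\[
y\cdot\bar My=\half\re(c_-h^*_+)\,|y_\perp|^2+c_0h^*_0\,y_0^2\ge\mu|y|^2 .
\]
The map $N\mapsto SN-NS$ is skew-adjoint for the Frobenius inner product, and $\bar M$ is the orthogonal projection of $M$ onto its kernel. Hence $M-\bar M=r(SN-NS)$ for a unique $N$ orthogonal to that kernel.

Let $|\tilde w|\le k^2$. For small $k$ we have $|w|\le Ck\le w_{\max}$. By property (P), $\xi$ exists for all $t\geq0$, and so does $z$, because $|z|$ grows at rate at most $|h|$. Moreover,
\begin{equation}\label{eq:A1}
\asy{\xi}\le C\asy{w}\le C\big(\asy{\tilde w}+k\asy{\sat z}\big)\le Ck .
\end{equation}
For large $t$, the state $\xi$ thus lies in the coordinate neighborhood, and we may define
\[
y=z+\mathsf T\xi+kN\sat z .
\]
The map $\sat$ is $1$-Lipschitz and commutes with rotations. Therefore
\[
\frac{d}{dt}\sat z=-\hat\omega\sat z+O(|h|),
\]
uniformly in $z$. It follows that
\[
\dot y=-\hat\omega y+(\hat\omega\mathsf T\xi+h+\mathsf T\Phi)+k(\hat\omega N-N\hat\omega)\sat z+O(k|h|).
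\]
The first parenthesis equals $h^*w+O(|\xi|^2+w^2)$, and $h^*w=h^*\tilde w-kM\sat z$. The second parenthesis equals $M-\bar M+O(|\xi|)$. Also $|\sat y-\sat z|\le C(|\xi|+k|\sat z|)$. Hence
\begin{equation}\label{eq:A2}
\dot y=-\hat\omega y-k\bar M\sat y+e,\qquad
|e|\le C\big(|\tilde w|+|\xi|^2+w^2+k|\xi|+k|w|+k^2|\sat z|\big).
\end{equation}
By \eqref{eq:A1}, $\asy{e}\le C(\asy{\tilde w}+k^2\asy{\sat z})\le Ck^2$, which is at most $\mu k/2$ for small $k$.

The rotation term in \eqref{eq:A2} may be large, but it does not change $|y|$. For $y\ne0$,
\[
\frac{d}{dt}|y|\le-\mu k|\sat y|+|e| .
\]
Since $|\sat y|$ is an increasing function of $|y|$, we get $\asy{\sat y}\le\asy{e}/(\mu k)\le\half$, and so $\asy{y}\le2\asy{e}/(\mu k)$. Returning to $z$ gives
\[
\asy{z}\le C\big(\asy{\tilde w}/k+k\asy{\sat z}\big)<\infty .
\]
For small $k$ the last term is absorbed on the left, because $|\sat z|\le|z|$. Together with \eqref{eq:A1}, this yields $\asy{\xi}+\asy{z}\le C\asy{\tilde w}/k$.

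Finally, linearize with $\tilde w=0$. In the coordinates $(\xi,y)$ we obtain
\[
\dot\xi=\mathsf A\xi+O(k|\xi|+k|y|),\qquad \dot y=-rSy-k\bar My+O(k|\xi|+k^2|y|).
\]
Let $\mathsf A^TP+P\mathsf A=-I$. The derivative of $\xi^TP\xi+\half|y|^2$ is at most
\[
-|\xi|^2-\mu k|y|^2+C\big(k|\xi|^2+k|\xi||y|+k^2|y|^2\big),
\]
which is negative definite for small $k$. The linearization is therefore Hurwitz. \qed

\section{Linearization of the Error Dynamics}\label{app:lin}

We prove \eqref{eq:H1} and \eqref{eq:H2}. At the hover, the linearized equations are
\begin{gather*}
\dot x=Ax+Bu,\qquad \dot q_\pm=\mp irq_\pm\pm i\Omega_\pm x,\qquad e_q=q_\perp-(\Omega x)_\perp/r,\\
\dot z_1=-r\bar n\times z_1+h_1,\qquad h_1=(\Lambda_xx)\bar n-ge_q-(\partial_xv_*)\dot x,\qquad h_2=z_1-(\partial_xp_*)\dot x .
\end{gather*}
Each of the two closed loops below is Hurwitz. For imaginary $s$, it therefore has a unique response proportional to the input $e^{st}$. We use the same letters for the complex amplitudes of this response, and note that $c\cdot y=\half(c_-y_++c_+y_-)+c_0y_0$.

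At $s=-ir$, the equation for $q_+$ gives $\Omega_+x=0$, that is, $G_+u=0$. Thus $u=0$ and $x=0$, and the equation for $q_-$ gives $(e_q)_-=0$. At $s=0$, we have $q_\pm=\Omega_\pm x/r$, so $e_q=0$ and $h_1=\ell u\,\bar n$. These facts hold in both loops.

In the first loop, $u=k_1c\cdot e_q+w$, and we take $w=1$. At $s=-ir$, the relation $u=0$ gives $c_-(e_q)_+=-2/k_1$, and so $c_-(h_1)_+=2g/k_1$. At $s=0$, we have $u=1$ and $(h_1)_0=\ell$. This is \eqref{eq:H1}.

In the second loop, $u=c\cdot(k_1e_q-k_2z_1)+\tilde w$, and we take $\tilde w=1$. At $s=-ir$, the equation for $(z_1)_+$ gives $(e_q)_+=0$. Hence $e_q=0$, $h_1=0$ and $(z_1)_-=(z_1)_0=0$. The relation $u=0$ now gives $c_-(h_2)_+=c_-(z_1)_+=2/k_2$. At $s=0$, the equation for $(z_1)_0$ gives $\ell u=0$. Hence $u=0$ and $(z_1)_\pm=0$, so $c_0(h_2)_0=c_0(z_1)_0=1/k_2$. This is \eqref{eq:H2}.

\section{Generic Properties of the Steady Spins}\label{app:gen}

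We prove (E1)--(E4). Let $Q(\omega)$ be the Jacobian of $\omega\times J\omega$, so that $Q(\omega)\omega=2\,\omega\times J\omega$. Put $A_\omega=-J^{-1}(D+Q(\omega))$ and $B_\omega=J^{-1}b$. Adding the motor state does not change the uncontrollable part of the linearization. It therefore suffices to prove (E1)--(E3) for $(A_\omega,B_\omega)$. We use the parametric form of Sard's theorem: if a smooth map of $(y,D)$ is a submersion, then for almost every $D$ the value $0$ is regular for it as a map of $y$.

(E1) The map $\Psi(\omega,f,D)=\omega\times J\omega+D\omega-fb$ is a submersion on $\{\omega\ne0\}$, since $(\delta D)\omega$ is arbitrary for symmetric $\delta D$. This gives the claim for $\omega\ne0$ and almost every $D$. At $\omega=0$, the matrix $A_\omega$ is invertible.

(E2) At the origin, the pair is similar to $(-J^{-1/2}DJ^{-1/2},J^{-1/2}b)$. Its controllability determinant is a polynomial in $D$. This polynomial is not zero, because every nonzero vector is cyclic for some symmetric positive definite matrix.

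(E3) It suffices to exclude points of $\mathcal E$ at which $(D+Q(\omega))B_\omega\in\R b$. Suppose first that $\omega$ is a nonzero multiple of $B_\omega$ at such a point. Then $D\omega+2\,\omega\times J\omega$ and $D\omega+\omega\times J\omega$ both lie in $\R b$. So $DB_\omega\in\R b$, contrary to (E2). The case $\omega=0$ contradicts (E2) directly.

On the open set where $\omega$ and $B_\omega$ are independent, consider the map
\[
(\omega,f,t,D)\mapsto\big(\Psi,\ (D+Q(\omega))B_\omega-tb\big)\in\R^3\times\R^3 .
\]
Variations of $D$ span the hyperplane $\{(y_1,y_2):B_\omega\cdot y_1=\omega\cdot y_2\}$. The variation of $f$ gives $(-b,0)$, which is not in this hyperplane because $B_\omega\cdot b>0$. The map is therefore a submersion. Since $(\omega,f,t)$ has only five components, there are no zeros for almost every $D$.

(E4) Reversing the signs of $\bar n$ and $r$ conjugates the first rank condition, so take $\bar n=\omega/|\omega|$ and $r=|\omega|$. For small $f>0$, the matrix $W=-irJ+D+Q(\omega)$ is invertible, and the condition reads $(W^{-1}b)_+\ne0$. The equilibrium equation gives
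\[
W\omega=fb+r^2(\bar n\times J\bar n-iJ\bar n).
\]
Since $\omega_+=0$, the condition is equivalent to $\big(W^{-1}(\bar n\times J\bar n-iJ\bar n)\big)_+\neq0$. As $f\to0$, we have $W\to D$ and $\bar n\to n_D=D^{-1}b/|D^{-1}b|$. It is thus enough that
\[
Y(D)=\Big|\big(D^{-1}(n_D\times Jn_D-iJn_D)\big)_+\Big|^2\ne0,
\]
where the $+$ component refers to any positively oriented orthonormal frame with third vector $n_D$.

The function $Y$ is real-analytic on the connected set of positive definite matrices, so it suffices to find one nonzero value. By \eqref{eq:dets}, $n=b/|b|$ is not a principal axis. Choose a frame $(\epsilon_1,\epsilon_2,n)$ in which $Jn=j_1\epsilon_1+j_3n$ with $j_1\ne0$, and take $D^{-1}=\operatorname{diag}(1,2,1)$ in this frame. Then $n_D=n$ and $Y(D)=|2ij_1-ij_1|^2=j_1^2\ne0$. \qed

\end{document}
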